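# A Short Backward Error Analysis of Primal-Dual Search Directions for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal-dual interior-point methods for semidefinite programming usually obtain their search directions from a Schur complement equation. In a 1997 report, Gu bounded the backward error of this computation for the AHO direction and for the TTT family, which contains the HKM and NT directions. These bounds tie the accuracy of a direction to the condition number of a suitably scaled Newton matrix.

We give a short proof in which both cases follow from one identity among the residuals of the block equations. The setting is Gu's: normalized data, the standard model of arithmetic, backward stable factorizations and solvers, and, for the TTT family, two conditions on the computed factors.

For the AHO direction we recover his bounds as they stand. For every TTT direction we obtain the backward error $O(\epsilon\rho)$, where $\rho$ is a joint condition number of the two matrix iterates, provided one of these iterates has condition number $O(1/\epsilon)$. The report gives this bound for two members of the family and a weaker one for the rest. Without the proviso we prove the bound with an added second-order term. This term is missing from the report, and a 2-by-2 example shows that the error model does not allow it to be dropped.

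## 1 Introduction

Let $\mathbf S^n$ be the space of real symmetric $n$-by-$n$ matrices, with inner product $U\bullet V=\mathrm{tr}(UV)$. Given $C,A_1,\dots,A_m\in\mathbf S^n$ and $b\in\mathbf R^m$, put $\mathcal AU=(A_k\bullet U)_{k=1}^m$. We consider the semidefinite program (SDP)

$$\min\ C\bullet X\quad\text{subject to}\quad \mathcal AX=b,\ \ X\succeq0,$$

together with its dual

$$\max\ b^Ty\quad\text{subject to}\quad \mathcal A^Ty+Z=C,\ \ Z\succeq 0 .$$

### 1.1 Search Directions for the SDP

A path-following method takes Newton steps for the two linear constraints and the equation $XZ=\mu I$. Zhang [17] replaces this last equation by

$$\mathrm{sym}(PXZP^{-1})=\mu I,\qquad\text{where}\quad \mathrm{sym}(Y)=(Y+Y^T)/2$$

and $P$ is nonsingular. The choice $P=I$ gives the AHO direction of Alizadeh, Haeberly and Overton [1]. The choices that make $PXZP^{-1}$ symmetric were studied by Todd, Toh and Tütüncü [15], and Gu [3] calls them the TTT family. They include the two HKM directions [5, 9, 10] and the NT direction of Nesterov and Todd [12].

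### 1.2 Computational Issues

Experiments in [1, 15] showed that the final accuracy depends strongly on the direction and on the formulas used for it. Gu [3] explained this by a backward error analysis of one step. He represents each group of rounding errors as a linear operator, assembles these operators into perturbed block LU factors, multiplies the factors, and estimates the blocks of the product. This is done once for AHO and again for TTT. We know of no other proof of his bounds. A journal version [4] exists, which we have not consulted; all our comparisons refer to [3].

Block elimination has also been studied in other settings. Demmel, Higham and Schreiber [2] analyzed block LU factorization, and Wright [16] analyzed the linear solvers in interior-point methods for linear problems. Closest to our approach are Jiránek and Rozložník [7] and Morini and Simoncini [11], who follow errors through elimination and back substitution for saddle point systems and for quadratic programming. For the SDP, Sturm [14] proposed a way to avoid cancellation, and Kočvara [8] documents recent failures of double precision solvers.

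### 1.3 Main Results

The main conclusion of [3] is that the Schur complement approach can be stable when a certain coefficient matrix is well conditioned, and may be unstable otherwise. Its mathematical content consists of (3.11) and (3.17) of [3] for AHO, and of Lemma 4.2, (4.21) and Lemma 4.4 of [3] for TTT.

We prove these estimates under Assumptions 2.1–2.3 and the further assumptions of §3.1 and §4.1, all taken from [3]. Theorem 3.2 gives the AHO estimates. Theorem 4.3 gives the TTT estimates, with two differences from Lemma 4.4 of [3].

* The extra factor that appears there for general members of the family is removed.
* A second-order term is added. It is absorbed by the first-order term unless both matrix iterates have condition number well beyond $1/\epsilon$. In that regime the bound printed in [3] gives no accuracy, and §5 shows that it is false.

The proof bounds the three block residuals and converts them to a backward error at the end, by the device of Rigal and Gaches [13]. Back substitution makes the first two residuals small. This bounds the right hand side by the computed direction, and one identity then gives the third residual. Entrywise rounding bounds are unaffected by row scaling, so the same normwise lemma also covers the badly scaled TTT equations. No perturbed LU factors or Kronecker products are needed.

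From [3] we take the algorithms, the reference matrices $X^\dagger$ and $Z^\dagger$, the weights $S$ and $T$, and the inequalities (4.5) and (4.6). Our Lemmas 3.1, 4.1 and 4.2 are counterparts of the lemmas with those numbers in [3], and the proof of the last follows Gu's. All of these facts are proved here.

Section 2 contains the residual lemma. Sections 3 and 4 apply it to the AHO and TTT directions, §5 gives the example, and §6 concludes. The Appendix proves the three auxiliary lemmas.

### 1.4 Notation and Conventions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\kappa$ for the condition number in the latter. Entrywise product, quotient and absolute value are $\odot$, $\oslash$ and $|\cdot|$. A hat marks a computed quantity.

An object is $O(t)$ if its norm is at most a constant times $t$. Constants depend only on $m$, $n$ and the constants in our assumptions. The machine precision $\epsilon$ is taken small relative to them.

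Each arithmetic operation or square root commits a relative error of at most $\epsilon$. We assume there is no overflow, underflow or division by zero. Symmetric results are stored by one triangle, so their errors are symmetric. Induction on the number of operations gives the following standard rule (cf. [6, Ch. 3]).

**Majorant rule.** *Suppose an expression is evaluated by additions, subtractions and multiplications, whose number is bounded in terms of $m$ and $n$. Its error is entrywise at most $O(\epsilon)$ times its majorant, which is the same expression with the data replaced by absolute values and the subtractions by additions.*

A coefficient known to relative accuracy $O(\epsilon)$ may be counted as data. This covers every coefficient computed from positive data without subtraction.

A solver for $Mx=v$ is *backward stable* if $M\hat x-v=O(\epsilon\|M\|_2\|\hat x\|)$.

## 2 The Schur Complement and the Residuals

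### 2.1 The Schur Complement

Let $\mathcal X=(X,Z,y)$ with $X,Z\succ0$, and let $\mu=\gamma\,X\bullet Z/n$ with $0\le\gamma<1$. The Newton equation is

$$\mathcal J\,d\mathcal X=\mathcal R,\qquad 
\mathcal J=\begin{pmatrix}\mathcal E&\mathcal F&0\\0&\mathcal I&\mathcal A^T\\ \mathcal A&0&0\end{pmatrix},\quad 
d\mathcal X=\begin{pmatrix}dX\\dZ\\dy\end{pmatrix},\quad 
\mathcal R=\begin{pmatrix}r_c\\r_d\\r_p\end{pmatrix},\tag{2.1}$$

where $\mathcal EU=\mathrm{sym}(PUZP^{-1})$, $\mathcal FU=\mathrm{sym}(PXUP^{-1})$, and

$$r_c=\mu I-\mathrm{sym}(PXZP^{-1}),\qquad r_d=C-Z-\mathcal A^Ty,\qquad r_p=b-\mathcal AX .$$

With $\mathcal M=\mathcal A\mathcal E^{-1}\mathcal F\mathcal A^T$ and $h=r_p+\mathcal A\mathcal E^{-1}(\mathcal Fr_d-r_c)$, block elimination gives

$$\mathcal M\,dy=h,\qquad dZ=r_d-\mathcal A^Tdy,\qquad \mathcal E\,dX=r_c-\mathcal F\,dZ.\tag{2.2}$$

**Assumption 2.1** *The constraints are scaled so that $\mathcal A=O(1)$.*

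**Assumption 2.2** *$b=O(\|\mathcal A\|_2\|X\|)$ and $C=O(\|Z\|+\|\mathcal A\|_2\|y\|)$.*

**Assumption 2.3** *The equation $\widehat{\mathcal M}\,dy=\hat h$ is formed explicitly and solved by a backward stable method. Then $\widehat{dZ}$ is evaluated as $\hat r_d-\mathcal A^T\widehat{dy}$.*

The majorant rule and Assumption 2.2 give

$$\hat r_d-r_d=O(\epsilon)(\|Z\|+\|\mathcal A\|_2\|y\|),\qquad \hat r_p-r_p=O(\epsilon\|\mathcal A\|_2\|X\|).\tag{2.3}$$

### 2.2 A Residual Lemma

Put $\nu=\|\widehat{d\mathcal X}\|$, $\nu_1=\|(\widehat{dX},\widehat{dZ})\|$ and $\nu_2=\|(\widehat{dZ},\widehat{dy})\|$. In the lemma below, $\mathcal E_0$, $\mathcal F_0$ and $c$ describe a scaled first block row, and $\mathcal G$ is the inverse of $\mathcal E_0$ that the algorithm uses. It need not be an exact inverse.

**Lemma 2.1** *Let Assumptions 2.1 and 2.3 hold. Let $\mathcal E_0=O(1)$, $\mathcal F_0=O(1)$ and $\mathcal G=O(g)$ be linear maps on $\mathbf S^n$, and let $c\in\mathbf S^n$. Define*

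$$\mathcal M_0=\mathcal A\mathcal G\mathcal F_0\mathcal A^T,\qquad h_0=\hat r_p+\mathcal A\mathcal G(\mathcal F_0\hat r_d-c),$$
$$e_c=\mathcal E_0\widehat{dX}+\mathcal F_0\widehat{dZ}-c,\qquad e_d=\widehat{dZ}+\mathcal A^T\widehat{dy}-\hat r_d .$$

*Suppose that*

*(a) $\widehat{\mathcal M}-\mathcal M_0=O(\epsilon g)$ and $\hat h-h_0=O(\epsilon)(\|\hat r_p\|+g\|\hat r_d\|+g\|c\|)$;*

*(b) $e_c=O(\epsilon)(\|c\|+\nu_1)$.*

*Then*

$$e_c=O(\epsilon\nu_1),\qquad e_d=O(\epsilon\nu_2),\qquad \mathcal A\mathcal G\mathcal E_0\widehat{dX}-\hat r_p=O(\epsilon g\nu).$$

**Proof.** The definition of $e_c$ and (b) give $\|c\|\le O(\nu_1)+O(\epsilon)\|c\|$. Hence $c=O(\nu_1)$ and $e_c=O(\epsilon\nu_1)$.

The majorant rule gives $e_d=O(\epsilon)(\|\hat r_d\|+\nu_2)$. In the same way, $\hat r_d=O(\nu_2)$ and $e_d=O(\epsilon\nu_2)$.

Let $e_h=\mathcal M_0\widehat{dy}-h_0$. By (a), Assumption 2.3 and the bounds on $c$ and $\hat r_d$, we have $e_h=O(\epsilon)(\|\hat r_p\|+g\nu)$. The definition of $h_0$ gives $\hat r_p=O(g\nu)-e_h$. Hence $\hat r_p=O(g\nu)$ and $e_h=O(\epsilon g\nu)$.

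Finally, expanding the definitions shows that

$$\mathcal A\mathcal G\mathcal E_0\widehat{dX}-\hat r_p=e_h+\mathcal A\mathcal G\,(e_c-\mathcal F_0e_d),$$

and the right hand side is $O(\epsilon g\nu)$. ∎

Residuals become backward errors as in [13]. If $e=Mx-v$ and $\|e\|\le t\|x\|$, then

$$(M+\delta M)x=v\quad\text{and}\quad\|\delta M\|_2\le t\qquad\text{for}\quad \delta M=-ex^T/\|x\|^2,\tag{2.4}$$

with $\delta M=0$ when $x=0$. We apply this to each block row separately, taking $x=(\widehat{dX},\widehat{dZ})$, $(\widehat{dZ},\widehat{dy})$ and $\widehat{d\mathcal X}$ in turn.

Once $(\mathcal J+\delta\mathcal J)\widehat{d\mathcal X}=\widehat{\mathcal R}$ is known and $\mathcal J$ is nonsingular, the forward error is

$$\widehat{d\mathcal X}-d\mathcal X=\mathcal J^{-1}\big(\widehat{\mathcal R}-\mathcal R-\delta\mathcal J\,\widehat{d\mathcal X}\big).\tag{2.5}$$

## 3 Analysis of the AHO Direction

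### 3.1 The Algorithm

Here $P=I$, so $\mathcal EU=\mathrm{sym}(ZU)$ and $\mathcal FU=\mathrm{sym}(XU)$.

**Assumption 3.1** *The computed eigendecomposition satisfies $Z=\widehat Q\widehat\Lambda\widehat Q^T+O(\epsilon\|Z\|)$, where $\widehat Q^T\widehat Q=I+O(\epsilon)$ and $\widehat\Lambda=\mathrm{diag}(\hat\lambda_1,\dots,\hat\lambda_n)$.*

**Algorithm 3.1 (AHO direction).** Evaluate $\mathcal R$ and carry out (2.2), forming $\mathcal M$ one column at a time. Apply $\mathcal E^{-1}$ to a matrix $V$ as follows.

1. Form $\widehat Q^TV\widehat Q$.
2. Divide its $(i,j)$ entry by $(\hat\lambda_i+\hat\lambda_j)/2$, obtaining $\bar U$.
3. Return $\widehat Q\bar U\widehat Q^T$.

### 3.2 Preliminary Estimates

Let $Q$ be the orthogonal polar factor of $\widehat Q$, so that $\widehat Q=Q+O(\epsilon)$. Define

$$Z^\dagger=Q\widehat\Lambda Q^T,\qquad \mathcal E^\dagger U=\mathrm{sym}(Z^\dagger U),\qquad s=\|X\|_2+\|Z\|_2,\qquad g=s\,\|(\mathcal E^\dagger)^{-1}\|_2 .$$

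Then $\mathcal E^\dagger-\mathcal E=O(\epsilon s)$ and $g\ge1/2$. If $Z^\dagger\succ0$, then $g=s/\lambda_{\min}(Z^\dagger)$. The next lemma is proved in the Appendix.

**Lemma 3.1** *Under Assumption 3.1, the output $\widehat U$ of steps 1–3 satisfies*

$$\widehat U-(\mathcal E^\dagger)^{-1}V=O(\epsilon g\|V\|/s)\qquad\text{and}\qquad \mathcal E^\dagger\widehat U-V=O(\epsilon)(\|V\|+s\|\widehat U\|).$$

### 3.3 Error Analysis

**Theorem 3.2** *Under Assumptions 2.1–2.3 and 3.1, the output of Algorithm 3.1 satisfies $(\mathcal J+\delta\mathcal J)\widehat{d\mathcal X}=\widehat{\mathcal R}$, where*

$$\delta\mathcal J=\begin{pmatrix}O(\epsilon s)&O(\epsilon s)&0\\0&O(\epsilon)&O(\epsilon)\\O(\epsilon g)&O(\epsilon g)&O(\epsilon g)\end{pmatrix}=O(\epsilon\|\mathcal J\|_2)+O(\epsilon g)$$

*and $\widehat{\mathcal R}-\mathcal R=O(\epsilon\|\mathcal J\|_2\|\mathcal X\|)$.*

**Proof.** Note that $\|\mathcal J\|_2\ge\max(1,\|X\|_2,\|Z\|_2)$. The majorant rule gives $\hat r_c-r_c=O(\epsilon\|X\|\|Z\|)$. Together with (2.3), this proves the bound on $\widehat{\mathcal R}-\mathcal R$.

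In Lemma 2.1 take

$$\mathcal E_0=\mathcal E^\dagger/s,\qquad \mathcal F_0=\mathcal F/s,\qquad \mathcal G=\mathcal E_0^{-1},\qquad c=\hat r_c/s.$$

Steps 1–3 are applied to the computed values of $\mathcal FA_k$, $\mathcal F\hat r_d-\hat r_c$ and $\hat r_c-\mathcal F\widehat{dZ}$. These have size $O(s\tau)$ and error $O(\epsilon s\tau)$, where $\tau$ equals $1$, $\|\hat r_d\|+\|c\|$ and $\|\widehat{dZ}\|+\|c\|$, respectively.

By the first estimate of Lemma 3.1, the outputs in the first two cases have size $O(g\tau)$. They differ from $\mathcal G\mathcal F_0A_k$ and $\mathcal G(\mathcal F_0\hat r_d-c)$ by $O(\epsilon g\tau)$. Applying $\mathcal A$, and adding $\hat r_p$ in the second case, gives (a). In the third case, the second estimate of Lemma 3.1, divided by $s$, gives (b).

Since $\mathcal G\mathcal E_0=\mathcal I$ and $\mathcal E^\dagger-\mathcal E=O(\epsilon s)$, Lemma 2.1 shows that the block residuals of (2.1), with right hand side $\widehat{\mathcal R}$, are $O(\epsilon s\nu_1)$, $O(\epsilon\nu_2)$ and $O(\epsilon g\nu)$. Now apply (2.4). ∎

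Because $s=\|\mathcal E\|_2+\|\mathcal F\|_2$, these are the estimates (3.11) and (3.17) of [3]. For nonsingular $\mathcal J$, equation (2.5) yields

$$\widehat{d\mathcal X}-d\mathcal X=O(\epsilon\,\kappa(\mathcal J))\,\big(g\,\|\widehat{d\mathcal X}\|+\|\mathcal X\|\big).$$

The guarantee of accuracy therefore ends when $\lambda_{\min}(Z^\dagger)/s$ falls to the order of $\epsilon\kappa(\mathcal J)$. This is Gu's criterion (3.18). As in [3], it marks where instability becomes possible and does not assert that it occurs.

## 4 Analysis of the TTT Directions

### 4.1 The Algorithm

Factor $X=R_0^TR_0$ and $Z=H_0^TH_0$, compute an SVD $R_0H_0^T=W_1\Sigma W_2^T$, and form $R=W_1^TR_0$ and $H=W_2^TH_0$. From now on $R$, $H$ and $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ denote the computed matrices. If the factorizations are backward stable and $W_1,W_2$ are orthogonal up to $O(\epsilon)$, then

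$$\begin{gathered}X^\dagger:=R^TR=X+O(\epsilon\|X\|),\qquad Z^\dagger:=H^TH=Z+O(\epsilon\|Z\|),\\ N:=RH^T=\Sigma+E,\qquad E=O(\epsilon\|R\|\|H\|).\end{gathered}\tag{4.1}$$

Let $\phi_i$ and $\psi_i$ be the norms of the $i$th rows of $H$ and $R$, and let $\phi$ and $\psi$ be their maxima. Put $\Phi=\mathrm{diag}(\phi_1,\dots,\phi_n)$ and $\bar H=\Phi^{-1}H$.

**Assumption 4.1** *Relations (4.1) hold, all $\sigma_i$ are positive, and $\|E\|_2\le\frac12\min_i\sigma_i$.*

**Assumption 4.2** *The number $\epsilon\,\kappa(\bar H)^2$ is below a sufficiently small constant.*

Assumption 4.1 makes $N$, $R$ and $H$ nonsingular. As in [3], a TTT direction is specified by $P=BH$, where $B=\mathrm{diag}(\beta_1,\dots,\beta_n)$ is positive, and (2.1) is taken at the point $(X^\dagger,Z^\dagger,y)$. The HKM directions have $B=I$ and $B=\Sigma^{-1}$, and the NT direction has $B=\Sigma^{-1/2}$. Define

$$K_{ij}=\frac12\Big(\frac{\beta_i}{\beta_j}+\frac{\beta_j}{\beta_i}\Big),\qquad L_{ij}=\frac12\Big(\frac{\beta_i\sigma_i}{\beta_j\sigma_j}+\frac{\beta_j\sigma_j}{\beta_i\sigma_i}\Big),\qquad D_{ij}=\frac1{K_{ij}\sigma_i\sigma_j}.$$

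Since $HX^\dagger=N^TR$ and $H^{-1}=R^TN^{-T}$, we have

$$\begin{gathered}\mathcal EU=K\odot(HUH^T),\qquad \mathcal FU=\mathrm{sym}\big(BN^TRUR^TN^{-T}B^{-1}\big),\\ r_c=\mu I-K\odot(N^TN),\qquad \mu=\gamma\,\mathrm{tr}(N^TN)/n.\end{gathered}\tag{4.2}$$

If $E$ were zero, $\mathcal F$ would equal the map $\mathcal F^\dagger U=L\odot(RUR^T)$, and $\mathcal E^{-1}V$ would equal $R^T(D\odot V)R$. The algorithm uses these simpler formulas.

**Algorithm 4.1 (TTT direction).**

1. Evaluate $r_d$ and $r_p$ at $(X,Z,y)$, and evaluate $r_c$ as $\gamma\,\mathrm{tr}(\Sigma^2)I/n-\Sigma^2$.
2. Form $\mathcal M_{kl}=(RA_kR^T)\bullet\big(D\odot L\odot(RA_lR^T)\big)$ and $h=r_p+\mathcal A\big(R^T(D\odot(\mathcal F^\dagger r_d-r_c))R\big)$.
3. Compute $dy$ and $dZ$ from (2.2).
4. Form $Y=\Phi^{-1}\big((r_c-\mathcal F^\dagger dZ)\oslash K\big)\Phi^{-1}$.
5. With a backward stable solver, solve $\bar HV=Y$ by columns and $W\bar H^T=V$ by rows. Set $dX=\mathrm{sym}(W)$.

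The entrywise factors in steps 2 and 4 may also be distributed over the differences, as in [3]. The majorants are the same.

### 4.2 Preliminary Estimates

The first block row of (2.1) can be badly scaled. We use two sets of weights, neither of which is computed:

$$T_{ij}=K_{ij}\phi_i\phi_j+L_{ij}\psi_i\psi_j\ \le\ S_{ij}=K_{ij}\phi_i\phi_j+L_{ij}(\phi+\psi)^2.\tag{4.3}$$

Let $\mathcal J_S$, $\mathcal R_S$ and $\widehat{\mathcal R}_S$ be obtained by dividing the first block row entrywise by $S$. This is the scaled system of [3]. Put

$$\begin{gathered}\rho=\big(\|X^\dagger\|_2+\|Z^\dagger\|_2\big)\big(\|(X^\dagger)^{-1}\|_2+\|(Z^\dagger)^{-1}\|_2\big),\\ \theta=\|E\|_2\|R^{-1}\|_2\|H^{-1}\|_2,\qquad \omega=\max_{i,j}K_{ij}/L_{ij}.\end{gathered}$$

Both $\kappa(X^\dagger)$ and $\kappa(Z^\dagger)$ are at most $\rho$, so (4.1) gives

$$\theta=O\Big(\epsilon\sqrt{\kappa(X^\dagger)\kappa(Z^\dagger)}\Big)=O(\epsilon\rho).\tag{4.4}$$

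We need two inequalities. First, $\Sigma^{-1}R=(I+\Sigma^{-1}E)H^{-T}$, and so

$$\psi_i/\sigma_i\le\|\Sigma^{-1}R\|_2\le\tfrac32\|H^{-1}\|_2 .\tag{4.5}$$

Second, $L_{ij}/K_{ij}$ is the average of $\sigma_i/\sigma_j$ and $\sigma_j/\sigma_i$ with weights $\beta_i^2$ and $\beta_j^2$. Therefore

$$D_{ij}L_{ij}\le\sigma_i^{-2}+\sigma_j^{-2}\qquad\text{and}\qquad 1\le\omega\le\kappa(\Sigma).\tag{4.6}$$

For $B=I$ we have $K_{ij}=1\le L_{ij}$, and for $B=\Sigma^{-1/2}$ we have $K=L$. In both cases $\omega=1$, and rounding $B$ changes this by only $O(\epsilon)$.

The next two lemmas are proved in the Appendix.

**Lemma 4.1** *Under Assumption 4.2, step 5 gives $\bar H\,\widehat{dX}\,\bar H^T=\widehat Y+O(\epsilon\|\widehat{dX}\|)$.*

**Lemma 4.2** *Under Assumption 4.1, $(\hat r_c-r_c)\oslash S=O(\epsilon\,\omega\|R\|\|H\|)$.*

### 4.3 Error Analysis

**Theorem 4.3** *Let Assumptions 2.1–2.3, 4.1 and 4.2 hold. For every positive diagonal $B$, the output of Algorithm 4.1 satisfies $(\mathcal J_S+\delta\mathcal J_S)\widehat{d\mathcal X}=\widehat{\mathcal R}_S$, where*

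$$\delta\mathcal J_S=O\big(\epsilon\rho+\epsilon^2\kappa(X^\dagger)\kappa(Z^\dagger)\big)\qquad\text{and}\qquad \widehat{\mathcal R}_S-\mathcal R_S=O(\epsilon\,\omega\|\mathcal X\|).$$

*The constants do not depend on $B$. In particular, $\delta\mathcal J_S=O(\epsilon\rho)$ if $\kappa(X^\dagger)$ or $\kappa(Z^\dagger)$ is $O(1/\epsilon)$, and hence whenever $\epsilon\rho=O(1)$.*

**Proof.** By (4.1), the estimates (2.3) remain valid at $(X^\dagger,Z^\dagger,y)$, and $\|R\|\|H\|=O(\|\mathcal X\|)$. With Lemma 4.2 this proves the bound on $\widehat{\mathcal R}_S-\mathcal R_S$.

In Lemma 2.1 take $g=\rho$ and

$$\mathcal E_0U=(\mathcal EU)\oslash T,\qquad \mathcal F_0U=(\mathcal F^\dagger U)\oslash T,\qquad \mathcal GU=R^T(D\odot T\odot U)R,\qquad c=\hat r_c\oslash T .$$

Let $\mathcal F_+$ and $\mathcal G_+$ be the maps $\mathcal F_0$ and $\mathcal G$ with $R$ replaced by $|R|$.

*Norms.* The $(i,j)$ entries of $HUH^T$ and $|R|\,|U|\,|R|^T$ are at most $\phi_i\phi_j\|U\|$ and $\psi_i\psi_j\|U\|$ in size. By the choice of $T$, the maps $\mathcal E_0$, $\mathcal F_0$ and $\mathcal F_+$ are $O(1)$. Expanding $\mathcal GU$ and $\mathcal G_+U$ in outer products of rows of $R$ and $|R|$ bounds both operator norms by $\sum_{i,j}D_{ij}T_{ij}\psi_i\psi_j$. By (4.6) and (4.5),

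$$D_{ij}T_{ij}\psi_i\psi_j\le\frac{\psi_i}{\sigma_i}\frac{\psi_j}{\sigma_j}\phi_i\phi_j+\frac{\psi_i^2}{\sigma_i^2}\psi_j^2+\frac{\psi_j^2}{\sigma_j^2}\psi_i^2\le\frac94\|H^{-1}\|_2^2\big(\|H\|_2^2+2\|R\|_2^2\big)\le\frac92\rho .$$

Thus $\mathcal G$ and $\mathcal G_+$ are $O(\rho)$.

*Hypothesis (a).* The weights $T$ cancel in $\mathcal M_0$ and $h_0$, so these are exactly the expressions evaluated in step 2. Their majorants are

$$|A_k|\bullet\mathcal G_+\mathcal F_+|A_l|\qquad\text{and}\qquad |\hat r_p|_k+|A_k|\bullet\mathcal G_+\big(\mathcal F_+|\hat r_d|+|c|\big).$$

The majorant rule now gives (a).

*Hypothesis (b).* Let $\Xi_{ij}=K_{ij}\phi_i\phi_j/T_{ij}$, which lies in $(0,1]$. The majorant rule for step 4 gives

$$\Xi\odot\widehat Y=c-\mathcal F_0\widehat{dZ}+O(\epsilon)(\|c\|+\|\widehat{dZ}\|).$$

Also $\Xi\odot(\bar HU\bar H^T)=\mathcal E_0U$. Multiplying the equation of Lemma 4.1 entrywise by $\Xi$ gives (b).

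Lemma 2.1 therefore applies, and the second block residual is $O(\epsilon\nu_2)$. It remains to account for $E$ in the other two rows.

*First row.* Write $N=(I+\Delta)\Sigma$ with $\Delta=E\Sigma^{-1}$. Then $\|\Delta\|_2\le\frac12$. Since $\Sigma^{-1}=(\Sigma^{-1}R)R^{-1}$, inequality (4.5) also gives $\Delta=O(\theta)$. By (4.2),

$$(\mathcal F-\mathcal F^\dagger)U=\mathrm{sym}\big(B\Sigma\,U'\,(B\Sigma)^{-1}\big),$$

where

$$U'=(I+\Delta)^TRUR^T(I+\Delta)^{-T}-RUR^T=O(\theta\psi^2\|U\|).$$

The $(i,j)$ entry of $(\mathcal F-\mathcal F^\dagger)U$ is thus at most $L_{ij}\|U'\|=O(\theta S_{ij}\|U\|)$ in size. As $T\le S$ entrywise, the first scaled residual is

$$(T\oslash S)\odot e_c+\big((\mathcal F-\mathcal F^\dagger)\widehat{dZ}\big)\oslash S=O\big((\epsilon+\theta)\nu_1\big).$$

*Third row.* Using $H=(\Sigma+E^T)R^{-T}$, we find

$$\mathcal G\mathcal E_0U=(I+\Gamma)U(I+\Gamma)^T,\qquad \Gamma=R^T\Sigma^{-1}H-I=(R^T\Sigma^{-1})E^TR^{-T}.$$

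By (4.5), $\Gamma=O(\theta)$. Lemma 2.1 then gives $\mathcal A\widehat{dX}-\hat r_p=O\big((\epsilon\rho+\theta+\theta^2)\nu\big)$.

The bound on $\delta\mathcal J_S$ follows from (2.4) and (4.4). The last assertion holds because both condition numbers are at most $\rho$. ∎

By (4.6) and the remark after it, Lemma 4.2 and the bound on $\widehat{\mathcal R}_S$ contain Lemma 4.2 and (4.21) of [3]. Lemma 4.4 of [3] states $\delta\mathcal J_S=O(\epsilon\rho)$ for $B=I$ and $B=\Sigma^{-1/2}$, and $O(\epsilon\rho+\epsilon\sqrt\rho\,\kappa(\Sigma))$ in general. Under the proviso of Theorem 4.3, the first bound holds for every $B$.

For $\epsilon\rho=O(1)$ and nonsingular $\mathcal J_S$, the scaled form of (2.5) yields

$$\widehat{d\mathcal X}-d\mathcal X=O(\epsilon\,\kappa(\mathcal J_S))\,\big(\rho\,\|\widehat{d\mathcal X}\|+\omega\|\mathcal X\|\big).$$

The guarantee ends when $1/\rho$ falls to the order of $\epsilon\kappa(\mathcal J_S)$. This is Gu's criterion (4.26), obtained here without his restriction $\kappa(\Sigma)\le\sqrt\rho$.

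Our bounds on $\delta\mathcal J$ and $\delta\mathcal J_S$ never used the particular value of $\widehat{\mathcal R}$. They therefore hold for both solves of a predictor-corrector step as well.

## 5 An Example

We show that the second-order term in Theorem 4.3 is needed in the error model shared by this paper and [3]. Let $\eta=\epsilon^{1/4}$ and $\delta=\epsilon^{3/4}$. Take $n=2$, $m=1$, $B=I$, $\gamma=2/5$, and

$$A_1=\mathrm{diag}(1,0),\qquad C=\mathrm{diag}(0,1),\qquad b=1+\eta^2/4,\qquad y=-\delta^2,$$

$$R=\begin{pmatrix}1&0\\\eta&2\delta\end{pmatrix},\qquad H=\mathrm{diag}(\delta,1),\qquad \Sigma=\mathrm{diag}(\delta,2\delta),$$

with $X=R^TR$ and $Z=H^TH$.

The only nonzero entry of $E$ is $E_{21}=\epsilon$, so $W_1=W_2=I$ is an admissible computed SVD. Moreover $\bar H=I$. Let all later operations be exact, as the model permits. All the assumptions of Theorem 4.3 then hold.

The two further hypotheses of [3] also hold. First, the iterate is within $O(\eta^2)$ of the unique solution $(\mathrm{diag}(b,0),C,0)$. Second, $\mathcal J$ is numerically nonsingular. Indeed $\mathcal J=O(1)$, and for a right hand side of norm one, (2.1) determines in turn

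$$dX_{11},\ dZ_{12},\ dZ_{22},\ dZ_{11},\ dy,\ dX_{22}=O(1)\qquad\text{and}\qquad dX_{12}=O(1/\delta).$$

Hence $\kappa(\mathcal J)=O(\epsilon^{-3/4})$.

Algorithm 4.1 produces

$$\hat r_c=\mathrm{diag}(0,-3\delta^2),\qquad \hat r_d=0,\qquad \hat r_p=-\tfrac34\eta^2,\qquad \hat h=\hat r_p+\tfrac34\eta^2=0 .$$

Thus $\widehat{dy}=0$, $\widehat{dZ}=0$ and $\widehat{dX}=\mathrm{diag}(0,-3\delta^2)$. Since $\mathcal A\widehat{dX}=0$, every backward error satisfies

$$\|\delta\mathcal J_S\|_2\ge\frac{|\hat r_p|}{\|\widehat{d\mathcal X}\|}=\frac{\eta^2}{4\delta^2}=\frac1{4\epsilon}.$$

Here $\kappa(\Sigma)=2$, while $\rho$, $\kappa(X)$ and $\kappa(Z)$ are all of order $\epsilon^{-3/2}$. The term $\epsilon^2\kappa(X)\kappa(Z)$ therefore has exactly the right order, whereas Lemma 4.4 of [3] would give $O(\epsilon^{-1/2})$.

The term is lost in the proof of that lemma, where $R^T\Sigma^{-1}H$ is replaced by the similar but unequal matrix $\Sigma^{-1}HR^T$. The conclusions of [3] about accuracy are unaffected, since its bound is informative only when $\epsilon\rho$ is small.

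## 6 Conclusions and Future Work

Under the assumptions of [3], the backward error bounds for the AHO and TTT directions follow from one residual identity. The TTT bound on the coefficient matrix is uniform over the family. It needs a second-order term only when both iterates are numerically singular.

We have not treated the alternative right hand side formula or the least squares variant discussed in §3.4 and §4.5 of [3]. Like [3], we analyze a single step. Extending the residual bounds to a full run of the method in finite precision is a natural next problem.

## Appendix: Proofs of Lemmas 3.1, 4.1 and 4.2

**Proof of Lemma 3.1.** Step 1 produces $Q^TVQ+O(\epsilon\|V\|)$. Step 2 commits a relative error $O(\epsilon)$ in each entry, which we charge to the numerator. Hence the computed $\bar U$ satisfies exactly

$$Q\bar UQ^T=(\mathcal E^\dagger)^{-1}(V+V'),\qquad V'=O(\epsilon\|V\|).$$

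Step 3 gives $\widehat U=Q\bar UQ^T+O(\epsilon\|\bar U\|)$. The first estimate follows from $\bar U=O(g\|V\|/s)$. The second follows on applying $\mathcal E^\dagger$ and using $\bar U=O(\|\widehat U\|)$. ∎

**Proof of Lemma 4.1.** The rows of $\bar H$ are unit vectors, so $1\le\|\bar H\|_2\le\sqrt n$. The error in forming $\bar H$ is $O(\epsilon)$ and can be included in the backward errors of the solves. Thus

$$\bar H\widehat V=\widehat Y+O(\epsilon\|\widehat V\|),\qquad \widehat W\bar H^T=\widehat V+O(\epsilon\|\widehat W\|).$$

The second equation gives $\widehat V=O(\|\widehat W\|)$, and therefore

$$\bar H\widehat W\bar H^T=\widehat Y+O(\epsilon\|\widehat W\|).\tag{A.1}$$

Split $\widehat W$ into its symmetric part $W_s$ and its skew part $W_a$. Since $\widehat Y$ is symmetric, the skew part of (A.1) gives $W_a=O(\epsilon\kappa(\bar H)^2\|\widehat W\|)$. By Assumption 4.2, $\|W_a\|\le\frac12\|\widehat W\|$, so $\|\widehat W\|\le2\|W_s\|$. The symmetric part of (A.1), together with $\widehat{dX}=W_s+O(\epsilon\|W_s\|)$, completes the proof. ∎

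**Proof of Lemma 4.2.** Since $K_{ii}=1$, step 1 evaluates the formulas (4.2) for $\mu$ and $r_c$ with $\Sigma^2$ in place of $N^TN$. Assumption 4.1 gives $\|E\|_2\le\|\Sigma\|_2\le2\|R\|_2\|H\|_2$. Hence both $N^TN-\Sigma^2$ and the rounding error in evaluating $r_c$ are $O(\epsilon\|R\|^2\|H\|^2)$. As $K_{ij}\ge1$, it follows that

$$(\hat r_c-r_c)_{ij}=K_{ij}\,O(\epsilon\|R\|^2\|H\|^2).$$

Now divide by $S_{ij}\ge4\phi\psi L_{ij}\ge(4/n)\,L_{ij}\|R\|\|H\|$. ∎
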